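# Minimal Noninteger Polytopes with 0,±1 Packing and Covering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of packing and covering inequalities in which any variable may occur complemented, and characterize when such a system or one of its minors has a fractional vertex. This extends Sebő's common generalization of the theorems of Lovász and Lehman from 0–1 to 0,±1 coefficients. We describe the tight constraints at every fractional vertex of a minimal noninteger system, with equations permitted. A family with no 0–1 counterpart appears, and a minimal system can have exponentially many fractional vertices. For polytopes defined by inequalities $x(K)\le1$ and $x(C)\le|C|-1$, the result characterizes integrality itself.

## 1 Introduction

Let $V$ be a set of $n$ variables. The *literals* of $v\in V$ are the functions $x_v$ (*positive*) and $\bar x_v=1-x_v$ (*negative*). A *row* $A$ is a set of literals of distinct variables, and $A(x)$ is their sum. These variables form its *support*; the row *contains* them and *avoids* the others. A row is *full* if its support is $V$. A *system* $\Sigma=(\mathcal K,\mathcal C)$ consists of *packing rows* and *covering rows*, and defines
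$$P(\Sigma)=\{x\in[0,1]^V:\ K(x)\le1\ (K\in\mathcal K),\quad C(x)\ge1\ (C\in\mathcal C)\}.$$
A row may belong to both families. These are the linear relaxations of clauses together with at-most-one conditions. They include every polytope $\{x\in[0,1]^V:Mx\le b\}$ with $b$ integer and $M$ a 0,±1 matrix having at most three nonzeros per row. Rows and systems with no negative literal are *positive*.

We write $x(S)=\sum_{v\in S}x_v$, and $x^v$ for $x$ without its $v$-th coordinate. The symbols $\chi_S$, $e_v$, $\mathbf 1$, $I$ and $J$ denote an incidence vector, a unit vector, the all-one vector, the identity matrix and the all-one matrix. A polytope is *integer* if it has no fractional vertex; it may be empty. *Switching* $v$ exchanges $x_v$ and $\bar x_v$ everywhere, and preserves integrality.

To *fix* a variable is to substitute 0 or 1 for it. A covering row with a true literal then disappears. A packing row with a true literal becomes the one-literal covering rows saying that its other literals are false. To *contract* $Z\subseteq V$ is to remove its literals from the packing rows and discard the covering rows that meet it. The result is a system $\Sigma/Z$ on $V\setminus Z$. Note that $x\in P(\Sigma)$ implies $x^v\in P(\Sigma/v)$.

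Repeated fixing and contraction produce the *minors* of $\Sigma$. The system is *fully integer* if all its minors define integer polytopes. Since fixing commutes with contraction, this means that every $P(\Sigma/Z)$ is integer. The system is *minimal* if $P(\Sigma)$ is noninteger and all proper minors define integer polytopes.

For positive systems with one kind of row, the minimal systems are described by the theorems of Lovász [11] and Padberg [13], and of Lehman [10,15]. Sebő [14] introduced full integrality and treated positive systems with both kinds of rows. He found that an odd circuit is the only additional obstruction. Related common generalizations are due to Gasparyan [6] and to Gasparyan, Preissmann and Sebő [7].

Negative literals have been studied for each kind of row separately. Conforti, Cornuéjols and De Francesco [5], Boros and Čepek [2] and Guenin [8] characterize perfect 0,±1 matrices. Guenin [8] and Nobili and Sassano [12] reduce idealness of 0,±1 matrices to the 0–1 case. The latter also prove a Lehman-type theorem for covering matrices that coincide with their disjoint completion.

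Here both kinds of rows and both signs occur together, and no completion is assumed. The main difficulty comes from full covering rows. They vanish in every contraction, and the counting argument behind the classical proofs breaks down when one of them is tight.

*Example 1.* For $n\ge3$ consider
$$x_2=x_3,\ \dots,\ x_{n-1}=x_n,\quad x_n\le x_1,\quad x_1+x_2\le1,\quad x(V)\ge1,\quad \bar x_1+x(V-1)\ge1 .$$
Any contraction leaves constraints along paths, which become difference constraints after switching. In the coordinates $(x_1,x_2)$, the polytope is the quadrilateral with vertices
$$\left(\tfrac12,\tfrac12\right),\quad\left(\tfrac1n,\tfrac1n\right),\quad\left(1-\tfrac1n,\tfrac1n\right),\quad\left(\tfrac12,\tfrac1{2(n-1)}\right).$$
It misses the boundary of the cube, so the system is minimal. Thus all the neighbours of a fractional vertex may be fractional. In the classical proofs they are integer, and this fact is essential there.

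Section 2 contains the statements, Sections 3 and 4 the proofs, and Section 5 further examples and a comparison with the 0–1 case.

## 2 Results

A point $w$ is *interior* if $0<w_v<1$ for all $v$. A row $A$ of $\Sigma$ is *tight* at $w$ if $A(w)=1$. The equations $A(x)=1$ of the tight rows form the *core* of $w$. Different rows give different hyperplanes, except for the pairs $\{a,b\}$ and $\{\bar a,\bar b\}$, whose equations we identify. We also regard $a+b\le1$ and $\bar a+\bar b\ge1$ as the same inequality; this affects the polytope of no minor.

An interior point $w\in P(\Sigma)$ is *basic* if, after switching, it has one of the following types.

- **(P)** $w=\frac1r\mathbf 1$ with $r\ge3$. The core is given by $n$ positive packing rows. Their matrix $M$ has all row and column sums $r$, and $MB^T=J-I$ for a 0–1 matrix $B$.
- **(C)** $w=\frac1r\mathbf 1$ with $r\ge3$. The core is given by $n$ positive covering rows, none of which is a packing row. Their matrix $M$ has all row and column sums $r$, and $MB^T=J+\delta I$ for a 0–1 matrix $B$ and some $1\le\delta<r$.
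- **(D)** $n\ge4$, $V=\{0,\dots,n-1\}$, and the system contains $x(V-0)\ge1$ and $x_0+x_j\ge1$ for all $j\ne0$. The equations of this degenerate projective plane form the core.
- **(O)** $w=\frac12\mathbf 1$. The core has one equation, $x_u=x_v$ or $x_u+x_v=1$, for each edge $uv$ of a circuit with vertex set $V$ (possibly $n=2$). An odd number of them are of the second kind.
- **(T)** $n\ge3$ and $w=\frac1n\mathbf 1$. The core consists of the equation of the covering constraint $x(V)\ge1$, and equations $x_u=x_v$ forming a connected graph on $V$.

Each of these cores has rank $n$, so a basic point is a fractional vertex.

**Theorem 1.** *A system is not fully integer if and only if one of its minors has a basic point. The equivalence remains true if, in type (P), $M$ is required to be $J-I$ or the matrix of maximum cliques of an odd antihole.*

For covering systems, signed odd circuits and the star-shaped case of (T) go back to Nobili and Sassano [12].

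In the following class, contraction amounts to fixing at 0, so we obtain a statement about integrality. Recall that the matrix $M$ of a clutter is *minimal nonideal* if $\{y\in[0,1]^W:My\ge\mathbf 1\}$ is noninteger but becomes integer whenever a variable is fixed.

**Corollary 1.** *For any two families $\mathcal K,\mathcal C$ of subsets of $V$, the polytope*
$$\{x\in[0,1]^V:\ x(K)\le1\ (K\in\mathcal K),\quad x(C)\le|C|-1\ (C\in\mathcal C)\}$$
*is noninteger if and only if fixing some variables gives one of the following polytopes on the remaining set $W$:*

- *$\{x\in[0,1]^W:Mx\le\mathbf 1\}$, where $M=J-I$ and $|W|\ge4$, or $M$ is the matrix of maximal cliques of an odd antihole;*
- *$\{x\in[0,1]^W:M(\mathbf 1-x)\ge\mathbf 1\}$, where $M$ is minimal nonideal.*

We deduce these results from a sharper one, which assumes less than minimality and describes all fractional vertices. Call $\Sigma$ *critical* if $P(\Sigma)$ is noninteger and every fractional vertex $w$ has two properties:

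1. $w$ is interior;
2. for each $v$, the point $w^v$ is a convex combination of 0–1 points of $P(\Sigma/v)$.

Minimal systems are critical. The two conditions are the counterparts of the deletion hypothesis and the sandwich property in [14]. The *centre* of a full row $F$ is the 0–1 point $c$ with $F(c)=0$.

**Theorem 2.** *The polytope of a critical system has a basic vertex. Each of its fractional vertices $w$ is basic or is of one of the following two kinds.*

- *Twin: $n\ge3$, and after switching and renumbering, $w=(\frac12,\frac1{2(n-1)},\dots,\frac1{2(n-1)})$. The core is given by the covering constraints $x(V)\ge1$ and $\bar x_1+x(V-1)\ge1$, and equations $x_u=x_v$ forming a connected graph on $V-1$.*
- *Truncation: $w$ lies between a basic vertex $w'$ of type (P), (C), (D) or (O) and the centre of a full covering row $F$. The core consists of $F(x)=1$ and $n-1$ equations of the core of $w'$.*

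In the 0–1 case we recover Sebő's list of cores. His Theorem 2 assumes that no row is of both kinds, and that assumption is not needed here.

**Corollary 2.** *Every fractional vertex of a critical positive system is of type (P), (C), (D) or (O), without switching.*

Sebő's Theorem 2 also bounds the number of fractional vertices by two. With signs this bound fails.

**Proposition 1.** *For every odd $m$ there is a minimal system on $5m$ variables with at least $2^m/(m^2+1)$ fractional vertices.*

The proof of Theorem 2 is self-contained. Three of its ideas are borrowed. The de Bruijn–Erdős count in Lemma 2 is used as in Seymour [15] and Sebő [14]. The exchange of a row in Lemma 3 follows [14, Lemma 3] and its predecessors. The divisibility argument in Lemma 9 is Sebő's. The additional work concerns full rows, conflicting signs, and edges that are missing or end at another fractional vertex.

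## 3 From Contractions to Partitions

Until the end of the proof of Theorem 2, $\Sigma$ is critical and $P=P(\Sigma)$. A row tight at an interior point has at least two literals, so $n\ge2$. If $n=2$, the only possible core of a fractional vertex is $x_1=x_2$, $x_1+x_2=1$, which has type (O). We therefore assume $n\ge3$.

Given a fractional vertex $w$ and $v\in V$, choose a set $X_v$ of 0–1 points of $P(\Sigma/v)$ that express $w^v$ as a convex combination with positive coefficients. Then:

$(*)$ *Every tight row avoiding $v$ has value 1 on $X_v$. Every literal of a variable other than $v$ is true at some point of $X_v$.*

**Lemma 1.** *Let a full row $F$ be tight at a fractional vertex $w$, and switch so that $F$ is positive. Every other tight row has exactly one negative literal, and hence has value 1 at the centre of $F$. Moreover, $F$ is not a packing row.*

*Proof.* We have $w(V)=1$. A positive row other than $F$ has value less than 1. A row containing $\bar x_a$ and $\bar x_b$ has value at least $2-w_a-w_b>1$. So each other tight equation reads $x_a=x(R)$, with $\emptyset\ne R\subseteq V-a$.

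Suppose $F$ is a packing row. If such an equation avoids $v$, then by $(*)$ some point of $X_v$ has $x_a=x_b=1$ with $b\in R$. This violates what remains of $F$ in $\Sigma/v$. So every other tight equation is $x_a=x(V-a)$, which forces $w_a=\frac12$. At most one variable has this value, so the core has rank at most $2<n$, a contradiction. □

Call a fractional vertex *ordinary* if no full row is tight at it. A *basis* is a set $\mathcal A$ of $n$ tight rows with independent equations. Let $d(v)\ge1$ be the number of rows of $\mathcal A$ containing $v$. Let $L_v\subseteq\mathbb R^{V-v}$ be the solution set of the equations of $\mathcal A$ avoiding $v$. Then $X_v\subseteq L_v$ and $\dim L_v=d(v)-1$.

**Lemma 2.** *Let $\mathcal A$ be a basis at an ordinary vertex, and let $v\in V$. Some row of $\mathcal A$ avoids $v$. Every such row $A$ has $|A|=d(v)$, and evaluating its literals maps $L_v$ bijectively onto $\{y\in\mathbb R^A:y(A)=1\}$.*

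*The set $X_v$ has $d(v)$ points, affinely spans $L_v$, and contains every 0–1 point of $L_v$. Each variable $u\ne v$ lies in a row of $\mathcal A$ avoiding $v$.*

*Proof.* If $A$ avoids $v$, then by $(*)$ evaluation maps $X_v$ onto the unit vectors of $\mathbb R^A$. Hence $|A|\le d(v)$. Summing over the pairs $(A,v)$ in which $A\in\mathcal A$ avoids $v$ gives
$$n=\sum\frac1{n-|A|}\le\sum\frac1{n-d(v)}=|\{v:d(v)<n\}|\le n .$$
So equality holds everywhere. The evaluation map is then a surjection between affine spaces of equal dimension, and hence a bijection. It sends 0–1 points to unit vectors, which proves the claims about $X_v$. If $u$ were in no row avoiding $v$, the map would be constant along the direction $e_u$ of $L_v$. □

**Lemma 3.** *(a) If $\mathcal A$ and $\mathcal A-A+A'$ are bases at ordinary vertices, equal or not, then $A$ and $A'$ have the same support.*

*(b) The core of an ordinary vertex has exactly $n$ equations. Their supports are distinct and form a connected hypergraph on $V$.*

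*Proof.* (a) Suppose $A'$ contains $v$ and $A$ does not. Some row of the second basis avoids $v$, and it belongs to both bases. Its size equals the degree of $v$ in each, but these degrees differ. The other case is symmetric.

(b) Suppose $A\in\mathcal A$ and a tight row $A'$ have the same support, and choose $v$ outside it. On this support, $X_v$ spans the hyperplane $A=1$ and satisfies $A'=1$. So the two equations coincide. Every tight row can be exchanged into $\mathcal A$, so (a) gives the first two claims.

If $V$ split into two nonempty parts with each support inside one of them, the equations in the first part would determine $w$ there. For $v$ in the second part, the points of $X_v$ would then be fractional. □

From now on, $\mathcal A$ denotes a basis at an ordinary vertex $w$; it represents the whole core. A literal is *$v$-light* if it is true at exactly one point of $X_v$.

Suppose $d(v)\ge3$. By Lemma 2, each $u\ne v$ has exactly one $v$-light literal. Grouping the variables by the point at which this literal is true partitions $V-v$ into $d(v)$ nonempty *$v$-classes*. The light literals in one class coincide on $L_v$.

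**Lemma 4.** *(a) If $d(v)\ge3$, each row of $\mathcal A$ avoiding $v$ consists of $v$-light literals, one from each $v$-class. Two such rows therefore agree in sign on their common variables, and have the same multiset of literal values at $w$.*

*(b) Let $K\in\mathcal A$ be a packing row containing $v$, with $|K|\ge3$. Then $d(v)\ge|K|$, and the other literals of $K$ are $v$-light and belong to distinct $v$-classes.*

*Proof.* Part (a) follows from Lemma 2.

In (b), the other literals form a packing row of $\Sigma/v$, so they are true on disjoint nonempty subsets of $X_v$. Their sum at $w$ is less than 1, so these subsets do not cover $X_v$. Hence $d(v)\ge|K|\ge3$, and each subset has size $1$ or $d(v)-1$. The second size is impossible, since there are at least two subsets. □

**Lemma 5.** *Let $A\in\mathcal A$, and let $R$ be an open half-line from $w$ on which the equations of $\mathcal A-A$ hold. If $R$ meets $P$, then $R$ contains a 0–1 point, or an ordinary vertex $w'$ with a basis $\mathcal A-A+A'$ in which $A'\ne A$ has the support of $A$. The latter is impossible if $3\le|A|\le n-2$.*

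*Proof.* The half-line starts along an edge of $P$. Let $w'$ be the other end of this edge; we may assume that it is fractional.

Suppose a full row $F$ is tight at $w'$. By Lemma 1, its centre $c$ satisfies the equations of $\mathcal A-A$, so $w,w',c$ are collinear. Since $F$ is a covering row not tight at $w$, we have $F(w)>F(w')>F(c)$. Thus $c\in R$. If no full row is tight at $w'$, Lemma 3(a) applies.

For the last assertion, let $D\ne\emptyset$ be the set of variables on which $A$ and $A'$ differ, and let $A$ avoid $v$. If $|D|=1$, then $A'$ takes both values 0 and 2 on $X_v$. This is impossible for a row of $\Sigma/v$, so $|D|\ge2$.

Apply Lemma 4(a) at $w$ and at $w'$. Every row of $\mathcal A-A$ avoiding $v$ agrees in sign with both $A$ and $A'$, and so avoids $D$. Hence $L_v$ has a nonzero direction supported on $D$. As $d(v)=|A|\le n-2$, there is a row of $\mathcal A-A$ avoiding $v$. Its literals are constant in that direction, contrary to Lemma 2. □

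Call $A\in\mathcal A$ *pure* if $|A|\ge3$ and $A$ is not a packing row. The half-line on which a pure row increases meets $P$, by Lemma 3(b). A 0–1 point $p$ on it is a *mate* of $A$. Thus $A(p)\ge2$, and all other rows of $\mathcal A$ have value 1 at $p$. A mate need not belong to $P$. If the second alternative of Lemma 5 holds, we say that $A$ is *blocked*.

## 4 Mates and the Shape of the Core

We first determine the ordinary vertices, according to the sizes of their rows.

**Lemma 6.** *If some row of $\mathcal A$ has size two, then $w$ has type (O) or (D).*

*Proof.* If all rows have size two, all degrees are two, and by connectivity the supports form a circuit. The point $\frac12\mathbf 1$ solves the equations. They are independent exactly when the parity condition in (O) holds.

Otherwise $n\ge4$. Call the rows of size at least three *long*. By Lemma 2, a variable outside a two-literal row has degree two and lies in every long row. So there are at most two long rows. If there were two, all two-literal rows would have the same support, and $\mathcal A$ would have only three rows. So there is just one long row $E$.

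The other $n-1$ supports are distinct pairs containing every variable avoided by $E$. Hence $E$ avoids a single variable, say 0, and the pairs are $\{0,j\}$ for $j\ne0$. Make $E$ positive. Each pair gives $x_j=x_0$ or $x_j=\bar x_0$. Both forms cannot occur, since $w_j+w_k<1$ for distinct $j,k\ne0$. After switching 0 if necessary, the equations are those of (D), and each literal of $E$ has value $1/(n-1)$. Since $d(j)=2$, Lemma 4(b) shows that $E$ is a covering row.

Suppose the inequality $x_0+x_j\ge1$ is missing. Then the half-line on which $x_0+x_j$ decreases meets $P$. A 0–1 point on it would have $x_0=x_j=0$ and $E=n-2>1$. At an ordinary vertex on it, the preceding paragraph would give the literals of $E$ the value $1/(n-1)$, so that vertex would be $w$. This contradicts Lemma 5. □

**Lemma 7.** *If all rows of $\mathcal A$ have size $n-1\ge3$, then $w$ has type (P) with $M=J-I$.*

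*Proof.* Let $A_v$ be the row avoiding $v$. Switch so that $w\le\frac12\mathbf 1$, and let $w_1$ be the largest coordinate. Any two literals of a row of $\mathcal A$ have sum less than 1. So a row has at most one negative literal, and for $v\ne1$ the row $A_v$ is positive apart from its literal $\ell_v\in\{x_1,\bar x_1\}$. Consequently
$$w_v=w(V-1)-1+\ell_v(w)\qquad(v\ne1).$$
There are two patterns.

(α) *$A_1$ is positive.* Then $w_v=\ell_v(w)$. Since $w_u+w_v<1$ for distinct $u,v\ne1$, all the $\ell_v$ coincide. Up to switching the matrix is $J-I$, and every literal in its rows has value $1/(n-1)$.

(β) *$A_1$ has a negative literal, say $\bar x_2$.* Put $U=V\setminus\{1,2\}$. For $u\in U$ we have $w_2=w(U)>w_u$, so $\ell_2=\bar x_1$ and $\ell_u=x_1$. The rows are
$$A_1=\bar x_2+x(U),\qquad A_2=\bar x_1+x(U),\qquad A_u=x_1+x_2+x(U-u)\quad(u\in U).$$
Solving gives $w_u=1/(3|U|-1)$ for $u\in U$.

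In (α) no variable occurs with both signs. In (β) exactly the variables 1 and 2 do. At least one of them still does after any row is removed, and both do if the removed row is $A_u$ with $u\in U$. The same two patterns are the only possibilities at a vertex $w'$ that blocks a row.

Suppose (β) holds, and let $u\in U$. The literal $\bar x_2$ is 1-light, so $A_u$ is pure by Lemma 4(b). A vertex blocking it would have pattern (β) with the same $U$. It would agree with $w$ on $U$, and then everywhere by the equations of $A_1$ and $A_2$. So $A_u$ has a mate $p$. But $p_1=p_2=p(U)$, and therefore $A_{u'}(p)\ne1$ for $u'\in U-u$, a contradiction.

Hence (α) holds; make all rows positive. A blocking vertex would also have pattern (α), and would equal $w$. A mate of $A_v$ would have two ones in $V-v$, and since $n\ge4$ some other row would contain both. So no row is pure, and (P) holds with $B=I$. □

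**Lemma 8.** *Suppose all rows of $\mathcal A$ have size at least three, and some row has size at most $n-2$. After switching, $\mathcal A$ is positive and all its row and column sums equal some $r$ with $3\le r\le n-2$.*

*Proof.* Form the bipartite graph on $\mathcal A\cup V$ that joins each row to the variables it avoids. By Lemma 2 each component is regular, so it has as many rows as variables. Call a component *large* if its degree is at least two. The other components are single edges.

By assumption there is a large component $(\mathcal A_1,V_1)$. Put $n_1=|V_1|$ and $O=V\setminus V_1$. Each row of $\mathcal A_1$ contains $O$ and the same number $r_1$ of variables of $V_1$. Each variable of $V_1$ lies in $r_1$ of these rows. Since supports are distinct, $1\le r_1\le n_1-2$. Note that $r_1=1$ implies $|O|\ge2$.

*Claim 1. After switching, $\mathcal A_1$ is positive, and every solution of its equations is constant on $V_1$.*

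By Lemma 4(a) and connectivity, the rows of $\mathcal A_1$ have the same literals on $O$ and the same multiset of values. Suppose $u\in V_1$ has opposite signs in $A,A'\in\mathcal A_1$. The multiset contains $w_u$ and $1-w_u$, and consists of at least three positive numbers with sum 1. So $w_u=\frac12$, and this value occurs exactly once.

By Lemma 4(a), the supports of $A$ and $A'$ cover $V$. Hence $u$ is the only variable of value $\frac12$. Every row of $\mathcal A_1$ then contains $u$, contradicting $u\in V_1$.

So we may make $\mathcal A_1$ positive. Its solution set has dimension $|O|$, and contains the $|O|+1$ affinely independent points $\chi_{V_1}/r_1$ and $e_o$ ($o\in O$). The claim follows.

It remains to show $O=\emptyset$. Suppose otherwise, and call the $|O|$ rows outside $\mathcal A_1$ *outer*. They contain $V_1$.

*Claim 2. Every outer row is pure.*

Let $v\in V_1$. Each variable of $V_1-v$ lies, together with all of $O$, in a row avoiding $v$. So these $n_1-1>r_1$ variables occupy only $r_1$ of the $v$-classes. Two of them share a class, and Lemma 4(b) proves the claim.

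*Claim 3. Every row of $\mathcal A_1$ is a packing row.*

Otherwise some $A\in\mathcal A_1$ has a mate $p$, by Lemma 5. The other rows of $\mathcal A_1$ give $p(O)\le1$. Let $a$ be the value of $w$ on $V_1$. An outer row has a single sign on $V_1$, because literals with values $a$ and $1-a$ already sum to 1.

If this sign is negative for some outer row, then $a\ge\frac23$ and $r_1=1$. Also $p$ has at least $n_1-1\ge2$ ones in $V_1$. One of them lies in a row of $\mathcal A_1-A$. So $p(O)=0$ and $A(p)\le1$, which is false.

Thus all outer rows are positive on $V_1$, and $p(V_1)\le1$. Since $A(p)\ge2$, we get $p=e_u+e_o$ with $u\in V_1$ and $o\in O$. No row of $\mathcal A_1-A$ contains $u$, so $r_1=1$ and $a+w(O)=1$. All literals of outer rows on $O$ are false at $p$.

Some outer row avoids $o$. It is positive, so
$$1\le n_1a+w(O)-w_o,\qquad\text{whence}\qquad w_o<n_1a .$$
An outer row containing $o$ would use $\bar x_o$, and would have value at least $n_1a+1-w_o>1$. Hence every outer row avoids $o$, and $d(o)=n_1$. By Lemma 2, all outer rows then have support $V_1$. There are $|O|\ge2$ of them, contrary to Lemma 3(b). This proves the claim.

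A second large component would make the rows of $\mathcal A_1$ pure, by Claim 2 applied to it. So the outer rows are rows $E_o$ with supports $V-o$, for $o\in O$. By Claim 3 and Lemma 4(b), all $o$-light literals are positive, so $E_o$ is positive. The same reasoning applies at a vertex blocking $E_o$, and would make the new row equal to $E_o$. Hence $E_o$ has a mate $p$.

By Claim 1, $p$ is constant on $V_1$. As $p(O)\le1$ and $E_o(p)\ge2$, the constant is 1. Then $r_1=1$, so there is a second outer row. Its value at $p$ is at least $n_1\ge3$, a contradiction. □

**Lemma 9.** *In the situation of Lemma 8, $w$ has type (P) or (C).*

*Proof.* Let $M$ be the matrix of $\mathcal A$, and identify rows with their supports. We have $w=\frac1r\mathbf 1$, and $X_v$ consists of the incidence vectors of the $v$-classes.

Let $K\in\mathcal A$ be a packing row. It may also be a covering row, so we cannot use an edge of $P$. Instead, solve $Mz=e_K$. For $v\in K$, the vector $z^v$ is a direction of $L_v$. It is therefore constant on each $v$-class, and its $r$ class values sum to zero. By Lemma 4(b), $K-v$ meets every class once except for one class $B_v$, which it misses. The value of $z$ on $B_v$ is $-z(K-v)=z_v-1$.

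Choose $v\in K$ with $z_v$ smallest, and let $u\in B_v$. Then $z_u$ is smaller than every value on $K$. So $u\in B_{v'}$ for every $v'\in K$, and $z$ is constant on $K$, with value $1/r$. It follows that $z=w-\chi_{B_v}$. Writing $B_K=B_v$, we obtain
$$M\chi_{B_K}=\mathbf 1-e_K,\qquad r|B_K|=n-1. \tag{1}$$

A pure row $A$ has a mate $\chi_{B_A}$ by Lemma 5. For some $1\le\delta_A\le r-1$,
$$M\chi_{B_A}=\mathbf 1+\delta_Ae_A,\qquad r|B_A|=n+\delta_A. \tag{2}$$

If all rows are packing rows, (1) gives (P). If all are pure, the numbers $\delta_A$ are congruent modulo $r$, hence equal, and (2) gives (C).

Otherwise connectivity gives a packing row $K$, a pure row $A$ and $v\in K\cap A$. Comparing (1) and (2) yields $\delta_A=r-1$, so $A\subseteq B_A$. Both $B_K$ and $B_A-v$ give 0–1 points of $L_v$, so both are $v$-classes. Both miss $K-v$, so they are equal. Therefore $1=|A\cap B_K|=r-1$, contradicting $r\ge3$. □

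**Proof of Theorem 2.** By Lemmas 6–9, ordinary vertices have type (P), (C), (D) or (O).

Let $w$ be a fractional vertex with a tight full row $F$, and make $F$ positive. By Lemma 1, $F$ is only a covering row, and the other tight equations have the form $x_a=x(R)$. Their solution set is the line $\mathbb Rw$. So an edge of $P$ joins $w$ to a vertex $w'=tw$ with $t>1$.

If $w$ is constant, then $|R|=1$ in all these equations, and $w$ has type (T). Assume that $w$ is not constant. Then 0 is the only 0–1 point on the line, so $w'$ is fractional. If $w'$ is ordinary, $w$ is a truncation.

Otherwise a full row $F'\ne F$ is tight at $w'$. It must also be tight at $w$, for if not, Lemma 1 at $w'$ would put its nonzero centre on the line. So, after renumbering, $F'=\bar x_1+x(V-1)$ and $w_1=\frac12$.

The remaining tight rows have value 1 at both centres, $0$ and $e_1$, so they avoid the variable 1. They have rank at least $n-2$, so their solution set in $\mathbb R^{V-1}$ is $\mathbb Rw^1$. This line contains a nonzero point of $X_1$. Hence $w^1$ is constant, and $w$ is a twin.

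It remains to find a basic vertex. A truncation comes with one. If $w$ is a twin, then $1<t<2$ because $w'$ is interior. No coordinate of $w'$ is then $\frac12$, so $w'$ is basic or a truncation. □

For the second sentence of Theorem 1 we need a consequence of the theory of perfect matrices [4,11,13] and the Strong Perfect Graph Theorem [3]:

> Let $N$ be a 0–1 matrix such that $\{x\in[0,1]^W:Nx\le\mathbf 1\}$ is noninteger, but becomes integer when any column is deleted. Then the maximal rows of $N$ are all the $(|W|-1)$-subsets of $W$, or the maximal cliques of an odd hole or odd antihole. If $s\ge2$ is the largest row size, $\frac1s\mathbf 1$ is a vertex.

**Proof of Theorem 1.** A basic point is a fractional vertex. Conversely, a system that is not fully integer has a minimal minor $\Sigma$, and Theorem 2 gives a basic vertex $w$ of it.

Suppose $w=\frac1r\mathbf 1$ has type (P). Write all two-literal constraints as packing rows, and discard packing rows of size at most one. A packing row with a negative literal would have value at least 1 at $w$, which the form of the core excludes. So all packing rows are positive, of size at most $r$.

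The packing rows alone have the fractional vertex $w$. Choose a minimal set $W$ of columns on which they define a noninteger polytope, and let $\frac1s\mathbf 1$ be the vertex given above, where $2\le s\le r$.

This point satisfies every covering row supported in $W$. Indeed, a positive one has size at least $r$. Any other has a negative literal and at least one further literal. So the point is a fractional vertex of $P(\Sigma/(V\setminus W))$, and minimality gives $W=V$. Thus $s=r\ge3$, and the maximal packing rows form $J-I$ or the clique matrix of an odd antihole. The core consists of those of size $r$. □

**Proof of Corollary 1.** The listed faces are noninteger. For the converse, view the constraints as positive packing rows and all-negative covering rows. Fixing preserves this form, and contraction is fixing at 0. So we may assume that the system is minimal, with a basic vertex $w$. Type (T) is impossible, since by Lemma 1 it requires a row with literals of both signs.

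In types (C) and (D), the covering rows of size at least three in the core are all-negative. So in these types, as in (O), any three coordinates of $w$ sum to more than 1. All packing rows therefore have size at most two, and can be discarded or written as covering rows. By minimality we obtain a minimal nonideal matrix.

In type (P), the preceding proof identifies the maximal packing rows. Among any three variables, two lie in a common packing row. So the remaining covering rows, which have size at least three, are redundant. □

**Proof of Corollary 2.** Positive rows cannot give the equation $x_1=x_2$, so $n\ge3$. By Lemma 1 every fractional vertex is ordinary. The equations of its core are already positive, so no switching is needed. □

## 5 Comments

### 5.1 More Examples

Type (T) cannot be omitted from Theorem 1. For $n\ge3$, the system $x_1\le x_2\le\dots\le x_n\le x_1$, $x(V)\ge1$ defines the segment from $\frac1n\mathbf 1$ to $\mathbf 1$. Its contractions consist of difference constraints, so it is minimal.

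The last vertex in Example 1 is a twin. For a truncation that is not basic, let $n\ge4$. Take the packing rows $V-v$ for all $v$, and the covering rows $V-v$ for $v\ne1$. They define the segment from $\frac1{n-1}\mathbf 1$ to $e_1$, and every contraction gives a face of the standard simplex. Now add the full covering row with centre $e_1$.

The next construction uses the fact that cuts made far apart in the cube do not interact; compare Angulo, Ahmed, Dey and Kaibel [1].

**Proof of Proposition 1.** Consider the paths $Q_0=(1,2,3,4,5)$ and $Q_1=(4,2,5,1,3)$. Any vertex covers $T_0$ of $Q_0$ and $T_1$ of $Q_1$ intersect. Indeed, if $2\notin T_0$, then $T_0$ contains the edge $13$ of $Q_1$. If $2\notin T_1$, then $T_1$ contains the edge $45$ of $Q_0$.

Divide $V$ into $m$ blocks of five variables. For $s\in\{0,1\}^m$, place $Q_{s_i}$ on the $i$-th block, and join these paths into an odd circuit. Let $\Sigma_s$ have one covering row for each minimal vertex cover of this circuit. Its literals are positive in the blocks with $s_i=0$ and negative in the others. The blocker of an odd circuit is minimal nonideal [9], so $\Sigma_s$ is minimal. Let $w_s$ be a fractional vertex of it.

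A greedy choice gives a set $S\subseteq\{0,1\}^m$ with pairwise Hamming distances at least three and $|S|\ge2^m/(m^2+1)$. Let $\Sigma$ be the union of the systems $\Sigma_s$, $s\in S$.

Rows $A,A'$ from different systems have opposite literals on at least three variables, so $A+A'\ge3$ on the cube. Wherever a row of one system is tight, all rows of the others hold strictly. Therefore the $w_s$ are distinct vertices of $P(\Sigma)$. Also, every vertex of $P(\Sigma/Z)$ is a vertex of some $P(\Sigma_s/Z)$. It can be fractional only if $Z=\emptyset$, and it is then interior. So $\Sigma$ is minimal. □

### 5.2 The 0–1 Case

Sebő works with the polyhedron $P^\circ$ of a positive system without the bounds $x\le\mathbf 1$. This does not affect integrality. The vertices of $P^\circ$ lie in the cube, so they are vertices of $P(\Sigma)$. Conversely, take a vertex of $P(\Sigma)$, and remove the coordinates equal to 1 that occur in no packing row. What remains is a vertex of a coordinate projection of $P^\circ$, and such a projection is integer if $P^\circ$ is. Hence the two notions of full integrality agree.

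Our type (O) prescribes only the core. The third alternative of [14, Theorem 1] asks that all rows be edges of the circuit, and it must be read as a statement about tight rows. To see this, take packing rows $12,23$ and covering rows $34,45,51,123$.

The point $\frac12\mathbf 1$ is a vertex. The row $123$ is not redundant, as the point $(0,0,0,1,1)$ shows. Deleting any column leaves an interval matrix, or the incidence matrix of a bipartite graph together with unit rows. So the system is minimal. Its packing matrix and its covering matrix are each totally unimodular, so neither of the other alternatives of that theorem applies.

Like the theorems it extends, Theorem 1 does not list the solutions of $MB^T=J+\delta I$ that occur in type (C).
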